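# Stochastic continuation without auxiliary variables: scheduled Metropolis steps match message passing in Ising spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract** Stochastic continuation (SC) extends simulated annealing by letting the energy and the moves change during the run. We show that, on the hypercube $\{-1,1\}^N$, this freedom lets $O(N)$ Metropolis steps match any Lipschitz first-order method of bounded depth, although the chain stores only its current $N$ bits. We first treat polynomial energies of bounded degree whose gradients obey dimension-free bounds. Here we keep uniform single flips at low temperature and add a local penalty that does not depend on the instance. We then treat Ising mixed $p$-spin glasses with a finite mixture and no external field. Here the energy is left alone: it suffices to prescribe moves of bounded size and non-monotone temperatures before the disorder is drawn. Both algorithms come arbitrarily close to the algorithmic threshold whenever the variational problem defining it has a minimizer. Combined with a recent no-overlap-gap theorem, this gives Metropolis algorithms that come within $\varepsilon N$ of the Sherrington–Kirkpatrick ground state energy with probability $1-\varepsilon$. The constants are far too large for practical use, and no such guarantee is claimed for classical annealing.

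**Keywords** Stochastic continuation · Simulated annealing · Spin glasses · Message passing · In-place computation

## 1 Introduction

### 1.1 Background

Simulated annealing (SA) [12] runs the Metropolis algorithm at a decreasing temperature. In stochastic continuation (SC), the energy and the communication mechanism vary as well. Robini and Reissman [16] proved that, under weak assumptions, SC approaches the best convergence speed exponent of SA. They also observed that it can outperform SA. Their theorem concerns a fixed state space and a horizon tending to infinity, so it leaves open what the extra freedom can achieve on large instances in realistic time.

Mean-field spin glasses are a natural test, because there is a precise benchmark. Following Subag [19] and Montanari [15], El Alaoui, Montanari and Sellke [8] designed a message-passing algorithm that reaches a level $\mathsf{ALG}$, provided a certain infimum is attained. For even mixtures, no algorithm with dimension-free Lipschitz dependence on the disorder does better [10]. In the Sherrington–Kirkpatrick (SK) model, the recent preprints of Lopatto [14] and Chen [4] show that there is no overlap gap, so $\mathsf{ALG}$ is the optimum. These algorithms, like Hessian ascent [11], keep real-valued variables at every site.

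Much less is known about annealing. Langevin dynamics reaches the threshold of pure spherical models [18]. For SK there are sampling guarantees above the critical temperature [7], mean-field equations for sequential dynamics [6], and numerical evidence that some simple dynamics approach the ground state [9]. We know of no Metropolis chain on $\{-1,1\}^N$, specified independently of the instance, that has been proved to reach $\mathsf{ALG}$.

The restriction to schemes that are independent of the instance is essential, since otherwise the energy could be the distance to a precomputed solution. With this restriction, memory becomes the obvious obstacle. The chain has $N$ bits, and almost all of them must hold the answer at the end.

### 1.2 Contributions of the paper

#### 1.2.1 Temperature-dependent energy

We show that a Lipschitz first-order method of bounded depth can be evaluated in place. An arbitrarily small fraction of the spins serves as workspace, and the instance is seen only through local fields at the current state. This holds for multilinear energies of bounded degree with the gradient bounds (1) below. It follows that SC with uniform single flips, any sufficiently cold cooling sequence, and a random local penalty matches the method in $O(N)$ steps (Theorem 1). No temperature sequence gives SA this property (Remark 1).

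Saving space by recomputation goes back to Savitch [17]. Borrowing occupied memory is the idea of catalytic computation [3], and Cook and Mertz [5] cancel unknown register contents by polynomial interpolation. Computing with modulated potentials goes back to Landauer [13].

#### 1.2.2 Spin glasses

Our main result, Theorem 3, needs no penalty. For a finite mixture without external field, we construct a list of $O(N)$ pairs, each made of a bounded set of sites and a temperature. The ordinary Metropolis algorithm, run on the true energy along this list, matches message passing. The proposals depend on neither the state nor the disorder, and each step satisfies detailed balance at its own temperature. The temperatures are not monotone. Corollary 1 gives the consequences for $\mathsf{ALG}$, under the attainment assumption, and for SK ground states, using [4].

The difficulty is that such a chain cannot even see the sign of a spin. We build logic gates from the local fields of the spin glass itself, using bundles and majorities in the spirit of von Neumann [20]. Like the universality theorem of Abbe and Sandon for gradient descent [1], the result is an emulation: the schedule is compiled from the message-passing algorithm.

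### 1.3 Outline

Section 2 fixes the notation. Section 3 develops the in-place evaluation and proves Theorem 1. Section 4 treats spin glasses, and Sect. 5 concludes.

## 2 Annealing and first-order methods

### 2.1 Fundamentals

The state space is $\Omega=\{-1,1\}^N$. The target energy is $U=-H$, where $H$ is a multilinear polynomial of degree at most $p$. We write $h=\nabla H$, so that flipping spin $i$ changes $U$ by $2x_ih_i(x)$. Let $\|\cdot\|$ be the Euclidean norm and $|v|_1=N^{-1}\sum_i|v_i|$. Products of vectors are coordinatewise. Given a constant $L$, we call $H$ *regular* if
$$\|h(x)\|\le L\sqrt N,\qquad \|h(x)-h(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in[-1,1]^N. \tag{1}$$
In that case
$$|h(x)-h(y)|_1\le L\sqrt{2|x-y|_1},\qquad |H(x)-H(y)|\le LN\sqrt{2|x-y|_1}. \tag{2}$$

At step $n$, an SC algorithm moves from $x$ to $y\ne x$ with probability
$$q_n(x,y)\exp\big(-\beta_n(U_n(y)-U_n(x))^+\big).$$
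When $(\beta_n)$ is strictly increasing, $U_n$ and $q_n$ can be indexed by the temperature, as in [16]. We specify only the first $O(N)$ steps. After them, the algorithm may revert to $U$ and to a fixed communication matrix.

Throughout, $N$ is large in terms of all other parameters.

### 2.2 First-order methods

A *first-order method* $\mathcal A$ of depth $D$ consists of $L$-Lipschitz functions $f_{l,i}:\mathbb R^l\to[-1,1]$ for $0\le l\le D$, the $f_{0,i}$ being constants. It computes
$$y^l_i=f_{l,i}\big(h_i(y^0),\dots,h_i(y^{l-1})\big) \tag{3}$$
and returns $\mathcal A(H)=y^D$.

For a set $\mathcal D$ of sites, the restricted method $\mathcal A_{\mathcal D}$ uses (3) on $\mathcal D$ and sets $y_i^l=0$ elsewhere. It involves only the monomials of $H$ that are supported in $\mathcal D$. For regular $H$, induction on $l$ gives
$$\|\mathcal A(H)-\mathcal A_{\mathcal D}(H)\|\le C\sqrt{N-|\mathcal D|}. \tag{4}$$
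Here and in Sect. 3, $C$ denotes constants that depend only on $p,L,D$.

## 3 Stochastic continuation without auxiliary variables

### 3.1 Definition and basic idea

Divide the sites into *cells* of $k$ sites and a remainder of *service sites*. The sites of each cell have positions $1,\dots,k$, and the *column* $C_j$ is the set of sites at position $j$. Fix $\varrho\in\{\frac12,1\}$. A *cell program* is a finite sequence of instructions of two kinds.

**GATE**$(j_0,j_1,j_2)$, with $j_0\notin\{j_1,j_2\}$. Every cell replaces its spin at position $j_0$ by a Boolean function of its spins at $j_1$ and $j_2$. The function may depend on the cell and on random numbers drawn by the program.

**READ**$(j,\eta)$, with $0<\eta\le\frac12$.

1. The service spins are redrawn as independent uniform signs.
2. The following is done $\lfloor\eta^2N\rfloor$ times. A site $i$ is drawn uniformly among all $N$. If $i\in C_j$, its spin is redrawn with a conditional mean $\mu$ such that, at the current state $x$,
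$$|\mu/\eta-h_i(x)|\le\eta\,(1+h_i(x)^2). \tag{5}$$
3. Each spin of $C_j$ keeps its new value with probability $\varrho$. Otherwise it returns to its value before the instruction.

Except during step 2, service spins may change arbitrarily.

An execution may contain faults. A cell or a service site may become *faulty* at any time, after which its spins take arbitrary values. The random choices called for by the program are also made at faulty sites, which merely ignore them. These choices always have the stated law conditionally on the past. We write $F$ for the set of sites that are faulty at the end of the execution.

A few positions will be *work positions*, which hold numbers in binary registers. The others are *data positions*, and $\mathcal D$ is the union of their columns. By disjunctive normal form, gates can evaluate any function of some registers into another register, using a bounded number of scratch positions.

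The basic idea is that multiplying a spin by a random sign known to the program makes its mean zero without destroying its content. Since $h$ is multilinear, this lets us evaluate $h$ at vectors supported on a few columns. Since $h$ has bounded degree, these values determine $h$ at any vector supported on $\mathcal D$.

### 3.2 In-place evaluation

**Proposition 1** *Let $j$ be a data position and $S$ a set of fewer than $p$ data positions. Suppose that registers hold numbers $u_i\in[-1,1]$ for the sites in the columns $S$, and put $u_i=0$ elsewhere. For $0<\eta\le\frac12$, there is a program that uses at most $C\log(1/\eta)$ further work positions, restores all other positions, and computes numbers $\hat h_i$ such that*
$$\mathbb E\,\big|(\hat h-h(u))1_{C_j\setminus F}\big|_1\le C\eta$$
*whenever $H$ is regular and $\mathbb E|F|\le\eta^2N$.*

*Proof* A *round* consists of four steps.

- Save the spins at the positions $S\cup\{j\}$.
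- Draw independent numbers $\tau_i$, uniform on $[-1,1]$. In the columns $S$, set $x_i=\operatorname{sgn}(u_i-\tau_i)$. Multiply every other cell spin by $\operatorname{sgn}\tau_i$. The scratch spins used to do this are set to $\operatorname{sgn}\tau_i$ last.
- Execute READ$(j,\eta)$. Let $x'$ be the state after its step 1, and $x_i''$ the final value at $i\in C_j$.
- Undo the multiplications outside $C_j$. Add $x_i''$ and $x_i'$ to two counters, recomputing $x'_i$ from the saved spins, $u$ and $\tau$. Restore the saved spins.

At faulty sites, $x'$ and $x''$ denote the values that these rules would give. Conditionally on the past at the start of the round, the coordinates of $x'$ are independent with mean $u$. Hence $h(x')$ has conditional mean $h(u)$.

Let $n=\lfloor\eta^2N\rfloor$ and $\pi=\varrho\,(1-(1-1/N)^n)\ge\eta^2/4$. For $i\in C_j$, put
$$\psi_i=\frac1\eta\Big(x_i'+\frac{x_i''-x_i'}{\pi}\Big),\qquad\text{so that }|\psi_i|\le9\eta^{-3}.$$
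Let $\mu_t$ be the mean used at the $t$-th draw of step 2, and let $\mathcal G$ be the past at the start of that step. Then
$$\mathbb E[\psi_i\mid\mathcal G]-h_i(x')=\frac\varrho\pi\sum_{t=1}^n\mathbb E\Big[1_{\{t\text{ is the last draw of }i\}}\big(\mu_t/\eta-h_i(x')\big)\Bigm|\mathcal G\Big].$$
The site drawn at time $t$ is uniform given the current state, and this state differs from $x'$ in at most $n+|F|$ sites. By (1) and (5),
$$\mathbb E\,\big|(\mathbb E[\psi\mid\mathcal G]-h(x'))1_{C_j}\big|_1\le\frac n{\pi N}\Big(\eta(1+L^2)+2L\,\mathbb E\sqrt{\eta^2+|F|/N}\Big)\le C\eta.$$

Let $\hat h_i$ be the average of $\psi_i$ over $\lceil\eta^{-8}\rceil$ rounds, rounded to a multiple of $\eta$. It is a function of the two counters. The deviations of $\psi_i$ from its conditional means at the starts of the rounds are martingale differences, so their average has standard deviation at most $9\eta$. This proves the bound. □

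**Proposition 2** *Given $p,L,D$ and $\varepsilon>0$, there are $w\in(0,\frac12]$ and $k_0$ such that every $k\ge k_0$ admits a $\gamma>0$ with the following property. For any division with at most $wN$ service sites and any method $\mathcal A$ of depth $D$, there is a cell program, whose length and parameters $\eta$ do not depend on $N$, such that for every regular $H$:*

*(i)* $|H(\mathcal A_{\mathcal D}(H))-H(\mathcal A(H))|\le\varepsilon N$;

*(ii) from any initial state, every execution with $\mathbb E|F|\le\gamma N$ ends in a state $X$ with $\mathbb E|H(X)-H(\mathcal A_{\mathcal D}(H))|\le\varepsilon N$.*

*Proof* Let $y$ be supported on $\mathcal D$, and let $y_S$ be its restriction to the columns $S$. As a function of the indicator of $S$, the vector $h(y_S)$ is a polynomial of degree less than $p$. Möbius inversion gives
$$h(y)=\sum_{|S|<p}c_S\,h(y_S),\qquad c_S=\sum_{S'\supseteq S,\ |S'|<p}(-1)^{|S'\setminus S|},\qquad\sum_S|c_S|\le k^{2p}, \tag{6}$$
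where $S$ and $S'$ range over sets of data positions.

Let $y^l$ be the iterates of $\mathcal A_{\mathcal D}$. For $\delta\le1$ and a data position $j$, we construct a program EVAL$(l,j,\delta)$ by induction on $l$. It uses at most $C\log(k/\delta)$ work positions and restores all other positions. It returns numbers $\hat y_i\in[-1,1]$ with
$$\mathbb E|(\hat y-y^l)1_{C_j}|_1\le\delta\qquad\text{whenever }\mathbb E|F|\le(\delta/k)^CN.$$

For $l=0$, it writes down rounded constants. For $l\ge1$, it does the following for each $r<l$ and each $S$ in (6).

- It calls EVAL$(r,j',\eta^2)$ for every $j'\in S$. This yields a vector $u$ with $\mathbb E|u-y^r_S|_1\le C\eta^2$, and so $\mathbb E|h(u)-h(y^r_S)|_1\le C\eta$ by (2).
- It applies Proposition 1 and adds $c_S\hat h_i$ to the $r$-th accumulator.

Finally it applies $f_{l,i}$ to the $l$ accumulators and rounds to precision $\eta$. By (6), the expected error is at most $Ck^{2p}\eta+2\mathbb E|F|/N$. This is at most $\delta$ if $\eta$ is a small constant times $\delta k^{-2p}$.

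Every register has $O(\log(k/\delta))$ bits, and a bounded number of them are live during a recursive call. The calls require an accuracy that is polynomial in $\delta/k$, and they reuse the same space. Since the depth is at most $D$, the induction closes. The space bound does not depend on which positions are data positions, so we may choose these accordingly.

The main program visits each data position $j$ in turn. It calls EVAL$(D,j,k^{-2})$ and sets $x_i=\operatorname{sgn}(\hat y_i-\tau_i)$ on $C_j$, with fresh uniform $\tau_i$. Later calls restore these spins. At most $C\log k$ work positions are needed, so
$$1-|\mathcal D|/N\le w+Ck^{-1}\log k.$$
For small $w$ and large $k$, (i) follows from (1) and (4).

Draw $\tau_i$ at the remaining sites too, and let $x^*_i=\operatorname{sgn}(y^D_i-\tau_i)$. Then
$$\mathbb E|X-x^*|_1\le k^{-1}+2\gamma+2(1-|\mathcal D|/N).$$
The variable $H(x^*)$ has mean $H(y^D)$, and its variance is at most $L^2N$ by the Efron–Stein inequality. Together with (2), this proves (ii). □

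### 3.3 Temperature-dependent energy

**Theorem 1** *Given $p,L,D$ and $\varepsilon>0$, there is a constant $K$ such that the following holds for large $N$. For every first-order method $\mathcal A$ of depth $D$, there are random penalties $V_1,\dots,V_T$, with $T\le KN$, that do not depend on $H$. Each is a sum of terms bounded by $K$, one for each block of a fixed partition into blocks of at most $K$ sites. For every regular $H$, every initial state and every sequence $\beta_n\ge K$, the SC algorithm with uniform single flips and energies $U_n=U+V_n$ satisfies*
$$\mathbb E\,|H(X_T)-H(\mathcal A(H))|\le\varepsilon N.$$

*Proof* We execute the program of Proposition 2, with $\varrho=\frac12$, accuracy $\varepsilon/2$ and $k>10/w$. A *block* consists of a cell and ten service spins: two check spins $e_1,e_2$ and a *tag* in $\{-1,1\}^8$. The fewer than $k+10$ leftover sites are faulty from the start.

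In each *stage*, every block carries a penalty $K_2v$, where $v$ is an integer-valued function of its state. Suppose for now that flips lowering $v$ are always accepted and flips raising $v$ are always rejected. The first stage takes $v$ to be the number of negative spins, which drives the block to the all-ones state.

*Transfers.* Let $A$ and $B$ each be a set of pairwise non-adjacent block states. Suppose that the tags in $A$ take one value or two opposite values. Suppose also that $B$ has a single tag, at Hamming distance at least 4 from those in $A$. Then any map $\Phi:A\to B$ can be executed with one stage for each $a\in A$.

Indeed, join $a$ to $\Phi(a)$ by a geodesic that flips two tag spins, then the non-tag spins that differ, then the remaining tag spins that differ. No other state of $A\cup B$ is adjacent to this path. To see this, note that when the tag on the path is within distance 1 of a tag in $A\cup B$, it is within distance 1 of the tag of an endpoint, and the non-tag spins are those of that endpoint. Let $v$ be the remaining length on the path, $0$ on the rest of $A\cup B$, and $k+11$ elsewhere. A block at $a$ then follows the path, and blocks at the other states stay where they are.

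*Gates.* Between instructions, $e_1$ is the product of the cell spins, $e_2=1$, and the tag is known. These states are pairwise non-adjacent. A gate is therefore a transfer to the opposite tag.

*Reads.* For READ$(j,\eta)$, draw for each block uniform signs $\omega_1,\omega_2$ and a uniform tag $\omega$. Transfer the block to the state with the same cell spins, tag $\omega$, and
$$e_2=\omega_2x_j,\qquad e_1=\omega_1e_2\prod_{j'\ne j}x_{j'}. \tag{7}$$
Two transfers suffice, because any two tags are both at distance at least 4 from some third tag. This performs step 1.

For the next $\lfloor\eta^2N\rfloor$ steps, let $v=0$ if the tag is $\omega$ and the second equation in (7) holds, and $v=1$ otherwise. Only $x_j$ can now move. Add the term $\theta x_j$, where $\theta$ is drawn uniformly from $[-1/\eta,1/\eta]$ at every step. At zero temperature, a selected spin becomes $\operatorname{sgn}(h_i-\theta)$, whose mean is $\eta h_i$ truncated to $[-1,1]$. At inverse temperature $\beta$, the mean changes by at most $\eta/(2\beta)$. So (5) holds once $\beta\ge1/\eta$.

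For step 3, call a state *changed* if it satisfies the second equation in (7) but not the first. Set $v=9-s$ on changed states whose tag is $\omega$ with its first $s$ spins flipped, for $0\le s\le8$. Set $v=0$ on states with tag $\omega$ that satisfy (7), and $v=10$ elsewhere. A changed block has exactly two descending flips, which are equally likely to be selected first. One restores $x_j$. The other starts a path that ends at tag $-\omega$ and preserves the new $x_j$. A last transfer restores the format used between instructions.

*Faults.* Every stage other than step 2 of a read lasts $K_1N$ steps. Declare a block faulty if it does not finish a stage, or if one of its flips is accepted or rejected against the rule assumed above. By Markov's inequality, a block obeying the rule fails to finish a given stage with probability at most $(k+10)/K_1$. By (1), the selected site has $|h_i|>K_2/4$ with probability at most $16L^2/K_2^2$. Otherwise, the rule is violated with probability at most $e^{-\beta_nK_2/2}$.

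The number of stages does not depend on $N$, $K_1$ or $K_2$. Choosing $K_1$ and then $K_2$ large gives $\mathbb E|F|\le\gamma N$, and Proposition 2 applies. □

**Remark 1** SA with uniform single flips has no such property, whatever its temperatures. For $\sigma\in\Omega$, let $H$ be the multilinear form of $N(s-2s^3)$, where $s=\langle\sigma,x\rangle/N$. It is regular, and $h(0)=(1+o(1))\sigma$. So a method of depth one returns $-\sigma$, where $H=N$. On the other hand, whenever $-0.4\le s\le-0.2$, a step of SA increases $s$ with probability at least $0.6$. From a uniform start, with high probability, SA therefore stays for an exponential time in the region $s\ge-0.4$, where $H<0.28N$.

## 4 Application to spin glasses

### 4.1 Formal statement of the problem

Fix a nonzero mixture $\xi(t)=\sum_{r=2}^pc_r^2t^r$. With independent standard Gaussian coefficients $g$, let
$$\tilde H(x)=\sum_{r=2}^pc_rN^{-(r-1)/2}\sum_{i_1,\dots,i_r}g_{i_1\dots i_r}x_{i_1}\cdots x_{i_r}.$$
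The Hamiltonian $H$ is the same sum restricted to distinct indices. The SK model is $\xi(t)=t^2/2$.

The algorithmic threshold is
$$\mathsf{ALG}=\inf_\phi\Big\{\Psi_\phi(0,0)-\frac12\int_0^1t\,\xi''(t)\phi(t)\,dt\Big\}. \tag{8}$$
Here $\Psi_\phi$ solves $\partial_t\Psi+\frac12\xi''(\partial_z^2\Psi+\phi\,(\partial_z\Psi)^2)=0$ with $\Psi(1,z)=|z|$. The infimum is over $\phi:[0,1)\to[0,\infty)$ such that $\xi''\phi$ is integrable and has bounded variation on every $[0,t]$ with $t<1$.

**Theorem 2** ([8, Theorem 3, Proposition 3.1 and Sect. 5]) *Suppose that the infimum (8) is attained, and let $\varepsilon>0$. There is a finite iteration*
$$z^{l+1}=\nabla\tilde H\big(G_l(z^0,\dots,z^l)\big)-\sum_{1\le j\le l}d_{l,j}\,G_{j-1}(z^0,\dots,z^{j-1}),$$
*with i.i.d. coordinates $z^0_i$, constants $d_{l,j}$, and continuous coordinatewise functions $G_l$ of at most linear growth, that has two properties. The joint empirical law of the iterates converges in probability in quadratic Wasserstein distance. The last vector $G_l$, truncated to $[-1,1]^N$, satisfies $\tilde H\ge(\mathsf{ALG}-\varepsilon)N$ with probability tending to one.*

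For SK, Chen [4, Theorem 1.3] shows that the minimizer of (8) over non-decreasing $\phi$ is strictly increasing. By [8, Sect. 1 and Corollary 2.2] and [2], the infimum (8) is then attained, and $N^{-1}\max_\Omega\tilde H\to\mathsf{ALG}$.

We will use the following Gaussian bound several times.

**(G)** Consider $e^{O(N)}$ vectors $Z$ of dimension at most $N$, each linear in $g$. Suppose that each coefficient of $g$ enters at most $p$ coordinates of each vector, and that all coordinates have variance at most $s^2$. Then $\max\|Z\|^2=O(s^2N)$, both in expectation and with probability tending to one.

Indeed, by the Cauchy–Schwarz inequality, the covariance of $Z$ is at most $ps^2I$. Hence $\mathbb P(\|Z\|>s\sqrt p(\sqrt N+u))\le e^{-u^2/2}$, and a union bound applies.

Say that a level $E$ is *reachable* if methods of fixed depth and Lipschitz constant satisfy $H(\mathcal A(H))\ge EN$ with probability tending to one.

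**Proposition 3** *For some $L=L(\xi)$, $H$ is regular with probability tending to one. If the infimum (8) is attained, every $E<\mathsf{ALG}$ is reachable.*

*Proof* By multilinearity, it suffices to bound $h$ and $\nabla^2H$ at the vertices of the cube. The coordinates of $h(x)$ have variance $O(1)$. For a unit vector $u$, those of $\nabla^2H(x)u$ have variance $O(1/N)$. Applying (G), with $u$ in a $\frac12$-net of the sphere, gives (1). In the same way, nets in each tensor argument show that $\nabla\tilde H$ is $O(1)$-Lipschitz on balls of radius $O(\sqrt N)$.

The coordinates of $\nabla(\tilde H-H)$ have variance $O(1/N)$, even if the factors of each monomial are evaluated at different vertices. So (G) gives $\|\nabla\tilde H-h\|=O(1)$ on $[-1,1]^N$, and hence $|\tilde H-H|=O(\sqrt N)$ there.

Now take the iteration of Theorem 2. Replace each $G_l$ by a bounded Lipschitz function that is close to it in $L^2$ of the limiting empirical law. Choose these from last to first, so that each error is small compared with the later Lipschitz constants. The output then changes by an arbitrarily small multiple of $\sqrt N$.

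If $B$ bounds the new functions, Lagrange interpolation writes $\nabla\tilde H(y)$ as a fixed linear combination of $p$ vectors $\nabla\tilde H(ty)$ with $0\le t\le1/B$. All gradients are now taken in the cube, where we may replace $\nabla\tilde H$ by $h$. After fixing $z^0$ by averaging, the iteration has the form (3). □

### 4.2 Specification of the algorithm

A *schedule* is a finite list of pairs $(M_n,\beta_n)$, where $M_n$ is a set of sites and $\beta_n\in[0,\infty]$. Step $n$ proposes to flip all the spins of $M_n$. It accepts with probability $\exp(-\beta_n(\Delta U)^+)$, where $\Delta U$ is the change in the true energy. We call the step *forced* if $\beta_n=0$. We call it *greedy* if $\beta_n=\infty$, in which case it accepts exactly when $\Delta U\le0$.

We construct a random schedule, independent of $H$, that executes the program of Proposition 2 with $\varrho=1$. In this section, constants may also depend on $\xi$, $w$ and $k$.

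#### 4.2.1 The stored bits

The service sites consist of a *reference set* $R$ and a *pool* $P$, each of size $\lfloor wN/3\rfloor$, together with fewer than $k$ leftover sites.

For any $\zeta\in\Omega$, replacing $x$ by $\zeta x$ and $H$ by $H(\zeta\,\cdot)$ preserves all energy changes. Let $x^{\rm init}$ be the initial state. Take $\zeta=x^{\rm init}$ on $R$, $\zeta_i=\operatorname{sgn}h_i(x^{\rm init}1_R)$ at cell sites, and $\zeta=1$ elsewhere. From now on we use these new variables. Then $x=1$ on $R$ initially, and
$$b_i:=h_i(1_R)\ge0\qquad\text{at every cell site.} \tag{9}$$
A stored bit $x_i$ is thus the sign of $x_ib_i$, which we will measure through energy differences.

Each $b_i$ is the absolute value of a Gaussian variable whose variance is bounded below. We declare faulty from the start every cell in which some $b_i<\delta$. The expected fraction of such cells is $O(\delta)$.

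The vector $\zeta$ depends only on the monomials that meet $R$. The transformed monomials that avoid $R$ therefore keep their joint law, and they remain independent of the original monomials that meet $R$. These two families together form a Hamiltonian $H'$ with the original law, and
$$H(\mathcal A_{\mathcal D}(H))=H'(\mathcal A_{\mathcal D}(H')). \tag{10}$$

We also need the pool to carry sizeable fields. There is $\mu_0>0$ such that, with probability tending to one,
$$\mu(x):=|P|^{-1}\sum_{i\in P}|h_i(x)|\ge\mu_0\qquad\text{for all }x\in\Omega. \tag{11}$$
This may be checked in the original variables. Fix $x$, and condition on all monomials except those with exactly one index in $P$. The fields on $P$ become independent Gaussians with bounded densities. By the volume of an $\ell^1$ ball, $\mathbb P(\mu(x)<\mu_0)\le(C\mu_0)^{|P|}$, which is $o(2^{-N})$ for small $\mu_0$.

Let $\mathcal E$ be the event that (1) and (11) hold. On $\mathcal E$, we have $\mu_0\le\mu(x)\le C$ for all $x$.

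#### 4.2.2 The read instruction

Force a flip of each service spin with probability $\frac12$, and repeat the same flips at the end of the instruction. To redraw spin $i$, force a flip with probability $\frac12$, and then make the step $(\{i\},\eta/2)$. The resulting mean is $\operatorname{sgn}(h_i)(1-e^{-\eta|h_i|})$, which satisfies (5).

#### 4.2.3 The gate instruction

A gate is executed in $\lceil K_1/\kappa\rceil$ *batches*. Each batch treats a uniformly random fraction $\kappa$ of the cells. Treating a cell twice is harmless, because $j_0\notin\{j_1,j_2\}$. Let $x$ be the state at the start of a batch, and put $\mu=\mu(x)$.

*Environments.* Put $x^0=x$. For each $s\in\{1,\dots,p\}$, draw $n_1$ states by flipping every spin of $x$ outside $R$ independently with probability $st_0/p$. Call these states $x^1,\dots,x^{pn_1}$. By (1), the constant $t_0>0$ can be chosen so small that, on $\mathcal E$ and with probability tending to one,
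$$|P|^{-1}\sum_{i\in P}|h_i(x^e)-h_i(x)|\le\mu_0/200\qquad\text{for all }e. \tag{12}$$

The conditional mean of $h(x^e)$ is a polynomial of degree less than $p$ in the flip probability, and its value at $\frac12$ is $b=h(1_R)$. Lagrange interpolation therefore gives weights $\lambda_e$, with $\sum_e|\lambda_e|\le C$, such that on $\mathcal E$
$$\hat b=\sum_e\lambda_eh(x^e)\qquad\text{satisfies}\qquad\mathbb E\|\hat b-b\|^2\le CN/n_1. \tag{13}$$

*Units.* Each selected cell receives $O(n_1\log m)$ *bundles* of $m$ pool sites. All bundles are disjoint and chosen uniformly at random. A *unit* consists of these bundles and the cell's sites at positions $j_0,j_1,j_2$. Let $A$ be the union of the units.

For $e=0,\dots,pn_1$, we perform a *pass*. First we force, outside $A$, the flips that turn $x$ into $x^e$. Then the units take one *turn* each, in a fixed order, using only their own sites. Finally we repeat the forced flips. None of these flip sets depends on the state.

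A unit is *sound* if the following conditions hold for every $e$.

**(S1)** Each of its bundles $B$ satisfies
$$\Big|\sum_{i\in B}|h_i(x)|-m\mu\Big|\le\frac{m\mu}{100},\qquad\sum_{i\in B}|h_i(x^e)-h_i(x)|\le\frac{m\mu}{100}.$$

**(S2)** Its cell sites satisfy $|h_i(x^e)|\le\sqrt m$ and $|\hat b_i-b_i|\le\delta/2$.

**(S3)** At its turn in pass $e$, whatever values its own spins take, $|h_i-h_i(x^e)|\le m^{-2}$ at all its sites.

**Proposition 4** *The turns can be specified, with moves of at most $3m$ sites and a length that does not depend on $N$ or $\kappa$, so that the following holds on $\mathcal E$. For a non-faulty cell, the probability that its unit is sound but fails to execute the gate tends to zero as $m\to\infty$.*

*Proof* We describe the turns and verify them for a sound unit. The first turn begins with a greedy step at each bundle site. Let $\alpha_i$ be the resulting spin. By (S3), $\alpha_ih_i(x)\ge|h_i(x)|-2m^{-2}$. By (S1), for large $m$,
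$$W_B^e:=\sum_{i\in B}\alpha_ih_i(x^e)\in[0.97\,m\mu,\ 1.03\,m\mu]. \tag{14}$$
From now on, bundles are flipped only as a whole. A bundle holds the bit $0$ in state $\alpha$ and the bit $1$ in state $-\alpha$.

Consider a move $M$ within the unit, with $|M|\le3m$. Flipping its sites one at a time and using (S3), we see that in pass $e$, from a state $y$,
$$\Delta U=2\sum_{i\in M}y_ih_i(x^e)+O(1/m). \tag{15}$$

*Logic.* A forced step negates a bundle, and a greedy step sets it to $0$. By (14) and (15), a greedy step on three bundles flips all three exactly when at least two of them hold $1$. This step maps $(z,1,0)$ to $(0,\neg z,z)$, which copies a bit. Applied to $(z,z',0)$, it leaves $z\wedge z'$ in the third bundle. The unit can therefore evaluate any Boolean function of its bits, using a bounded number of scratch bundles.

*Writing.* Let $i$ be a cell site of the unit. By (S2), (14) and (15), a greedy step on $B\cup\{i\}$ is accepted exactly when $B$ holds $1$. So the unit can flip $x_i$ conditionally on a computed bit.

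*Measuring.* Set $B$ to $0$. At inverse temperature $1/m$, the moves $B$ and $B\cup\{i\}$ are accepted with respective probabilities
$$\exp\Big(-\frac{2W_B^e}m+O(m^{-2})\Big)\qquad\text{and}\qquad\exp\Big(-\frac{2W_B^e+2x_ih_i(x^e)}m+O(m^{-2})\Big).$$
Both are bounded below, uniformly in $m$. After a trial, $B$ records whether the move was accepted. We add this bit to a counter. We then make a greedy step with the same move, which restores $B$ and $x_i$.

Make $m^3$ trials of each kind, for each cell site of the unit and in each pass. The counters need $O(n_1\log m)$ bits in all. By Chebyshev's inequality for martingales, each frequency is within $m^{-5/4}$ of its average conditional probability, except with probability $m^{-1/2}$. The logarithm of the ratio of the two frequencies, multiplied by $m/2$, then equals $x_ih_i(x^e)+O(m^{-1/4})$.

Combining these estimates with the weights $\lambda_e$ gives $x_i\hat b_i+O(m^{-1/4})$. Since $\hat b_i\ge\delta/2$, this number has sign $x_i$ for large $m$. At the end of its last turn, the unit thus knows the spins at positions $j_0,j_1,j_2$. It flips the first of them if the gate requires it. □

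### 4.3 Finite-time guarantee

It remains to show that most units are sound. The delicate condition is (S3), because all the units of a batch must keep their bundles in use at the same time.

**Proposition 5** *On $\mathcal E$, a given unit violates (S1) or (S2) with probability at most $C/(n_1\delta^2)+o_m(1)+o_N(1)$. The expected number of units in a batch that violate (S3) is at most $C'\kappa^2N$, where $C'$ may depend on $m$ and $n_1$ but not on $\kappa$.*

*Proof* Given $H$ and the environments, each bundle is a uniform sample from $P$. On $P$, the fields have bounded mean square. By (11), (12) and Chebyshev's inequality, each condition in (S1) fails with probability $O(1/m)+o_N(1)$. A unit has $O(n_1^2\log m)$ such conditions. Its cell is also uniformly distributed, so (1), (13) and Markov's inequality handle (S2).

For (S3), fix a pass $e$. At the turn of a unit $u$, the state equals $x^e$ outside $A$. Earlier units have the values they will have at the end of the pass, and later units have the values they had at its start.

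Given sign vectors $\sigma^+,\sigma^0,\sigma^-$ on $A$, define a state $x^{(u)}$ as follows. It equals $\sigma^+$ on the units before $u$, $\sigma^0$ on $u$, $\sigma^-$ on the units after $u$, and $x^e$ elsewhere. Put
$$Z_i=h_i(x^{(u)})-h_i(x^e)\quad(i\in u),\qquad Q=\max_{\sigma^+,\sigma^0,\sigma^-}\sum_{i\in A}Z_i^2.$$
At most $m^4Q$ units violate (S3) in this pass. We may bound $Q$ in the original variables.

We have $|A|\le C'\kappa N$. For small $\kappa$, the random choice of units can be realized as the first of $q\ge1/(C'\kappa)$ exchangeable choices with disjoint unions $A_1,\dots,A_q$. These choices are independent of $(H,x^e)$. Let $Q_1,\dots,Q_q$ be the corresponding maxima.

Condition on the choices, and concatenate the $q$ vectors $Z$. As the base state and all the sign vectors vary, this gives at most $16^N$ Gaussian vectors. For $i\in A_a$, only monomials that contain both $i$ and another site of $A_a$ contribute to $Z_i$. Hence $\operatorname{Var}Z_i\le C|A|/N$. By (G) and exchangeability,
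$$\mathbb EQ=\frac1q\,\mathbb E\sum_{a=1}^qQ_a\le\frac{C|A|}q\le C'\kappa^2N.$$
Summing over the passes completes the proof. □

**Theorem 3** *Let $\xi$ be a finite mixture as in Sect. 4.1, let $E$ be reachable, and let $\varepsilon>0$. There is a constant $K$ such that, for large $N$, some deterministic schedule of at most $KN$ steps, with moves of at most $K$ sites, has the following property. From any deterministic initial state, the final state $X$ satisfies*
$$\mathbb P\big(H(X)\ge(E-\varepsilon)N\big)\ge1-\varepsilon,$$
*where the probability is over the disorder and the acceptance decisions.*

*Proof* We may assume that $\varepsilon<1$. Apply Proposition 2, with accuracy $\varepsilon^2/8$, to a method that reaches $E$. Execute the program as in Sect. 4.2.

Declare a cell faulty if it is missed by all the batches of some gate, or if one of its units is unsound or fails. A unit touches only its own cell and the pool, so a failure alters neither $R$ nor any other cell. By Propositions 4 and 5, the expected fraction of cells lost on $\mathcal E$ during one gate is at most
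$$e^{-K_1}+2K_1\Big(\frac C{n_1\delta^2}+o_m(1)+o_N(1)\Big)+C'K_1\kappa.$$
The initial loss is $O(\delta)$, and the number of gates is already fixed. Choose $\delta,K_1,n_1,m,\kappa$, in this order, so that $\mathbb E[|F|1_{\mathcal E}]\le\varepsilon\gamma N/4$.

Outside a set of disorders of probability $\varepsilon/4+o(1)$, the event $\mathcal E$ holds and $\mathbb E[|F|\mid H]\le\gamma N$. For such a disorder, Proposition 2(ii) and Markov's inequality give
$$H(X)\ge H(\mathcal A_{\mathcal D}(H))-\varepsilon N/2$$
with probability at least $1-\varepsilon/4$. By (10), and by Proposition 2(i) applied to $H'$, the right-hand side is at least $(E-\varepsilon)N$ with probability tending to one.

Each batch and each read takes $O(N)$ steps, and their number does not depend on $N$. By averaging, some realization of the random schedule has the required success probability. The law of the disorder is invariant under sign changes of the spins, so this probability is the same for every deterministic initial state. □

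**Corollary 1** *Let $\varepsilon>0$. If the infimum (8) is attained, the algorithms of Theorems 1 and 3 can each be chosen to reach*
$$H(X)\ge(\mathsf{ALG}-\varepsilon)N$$
*in $O_{\xi,\varepsilon}(N)$ steps, with probability at least $1-\varepsilon$. For the SK model, they can be chosen to reach $H(X)\ge\max_\Omega H-\varepsilon N$, with the same time and probability bounds.*

*Proof* Combine Proposition 3 with Theorem 3, or with Theorem 1 and Markov's inequality. For SK, use the consequence of [4] stated after Theorem 2, together with $|\tilde H-H|=O(\sqrt N)$. □

**Remark 2** The algorithm of Theorem 3 is an SC algorithm. By continuity, the values $\beta_n=\infty$ may be replaced by large finite ones, at an arbitrarily small cost in probability. For any strictly increasing positive sequence $(\beta'_n)$, take the energies $(\beta_n/\beta_n')U$ and the symmetric communication matrices that flip $M_n$. The continuation scheme then consists only of scalar multiples of the target energy.

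## 5 Conclusion

On regular polynomial energies, SC matches every Lipschitz first-order method of bounded depth in a linear number of steps, without enlarging the state space. On the spin glasses considered here, choosing the moves and the temperatures in advance is already enough. So when (8) is attained, bounded moves, detailed balance at each step and the absence of memory cannot by themselves keep an annealing algorithm below $\mathsf{ALG}$.

Two cases remain open. Theorem 1 allows single flips and monotone cooling but modifies the energy, while Theorem 3 keeps the energy but uses reheating and compound moves. We do not know whether the true energy can be optimized to the threshold with monotone cooling, or with single flips alone.
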